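\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\sph{\mathbb{S}^{d-1}}
\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\ZZ{\mathbb{Z}}
\def\one{\mathbf{1}}
\def\proj{\operatorname{Proj}}

\begin{document}
\title{Deep Convolutional Neural Networks on Spheres:\\ A Short Proof by Fourier Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fang, Feng, Huang and Zhou obtained rates for the uniform approximation of functions in the Sobolev space $W^r_\infty(\sph)$ by deep convolutional neural networks with downsampling and two fully connected layers. We give a short, self-contained proof of their theorem, with the same widths and the same bound on the number of free parameters. The idea is to smooth the function by the heat flow, extend it to a cube, and truncate its ordinary Fourier series. The result is already a finite sum of ridge functions with one common profile, so there is no integral to discretize. The proof needs no sampling, cubature, Gegenbauer polynomials or Jackson theorem. It also shows that the hidden layers can be chosen independently of the approximated function.
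\end{abstract}

\section{Introduction}

{\bf Deep convolutional neural networks} (CNNs) use very few parameters in each layer, and a basic question is how well they can approximate in spite of this. Zhou proved their universality in \cite{Zhou1} and studied downsampling in \cite{Zhou2}. Fang, Feng, Huang and Zhou \cite{FFHZ} then found rates of approximation for functions of any positive smoothness on the unit sphere $\sph$ of $\RR^d$. The purpose of this paper is to give a simpler proof of their main theorem.

We first recall the networks of \cite{FFHZ}. Let $\sigma(t)=\max\{t,0\}$ act on vectors entry by entry. A filter of length $S$ is a real sequence $w$ supported in $\{0,\ldots,S\}$. Given filters $w^{(1)},\ldots,w^{(J)}$, put $d_j=d+jS$ and let $T^{(j)}=(w^{(j)}_{i-k})_{i,k}$ be the associated $d_j\times d_{j-1}$ {\bf convolutional matrix}. With bias vectors $b^{(j)}\in\RR^{d_j}$, the convolutional layers are
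$$
h^{(0)}(x)=x,\qquad h^{(j)}(x)=\sigma\bigl(T^{(j)}h^{(j-1)}(x)-b^{(j)}\bigr),\quad j=1,\ldots,J.
$$
The {\bf downsampling} operator $\mathfrak D_d(v)=(v_d,v_{2d},\ldots)$ keeps every $d$-th entry of a vector. It is followed by two fully connected layers of widths $\mathcal D_1$ and $\mathcal D_2$,
\begin{align*}
h^{(J+1)}(x)&=\sigma\bigl(F^{(J+1)}\mathfrak D_d(h^{(J)}(x))-b^{(J+1)}\bigr),\\
h^{(J+2)}(x)&=\sigma\bigl(F^{(J+2)}h^{(J+1)}(x)-b^{(J+2)}\bigr).
\end{align*}
The {\bf hypothesis space} of the network is
$$
\mathfrak H=\bigl\{c\cdot h^{(J+2)}-A:\ c\in\RR^{\mathcal D_2},\ A\in\RR\bigr\}.
$$

Such a network can produce sums $\sum_j c_j\,g(y_j\cdot x)$ in which all terms share one univariate profile $g$. In \cite{FFHZ} the profile comes from a spherical kernel and the $y_j$ are random unit vectors. We use the fact that the $y_j$ may have different lengths. One sinusoidal profile then generates all the terms of a Fourier sum in $d$ variables.

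\section{Main Results on Approximation Rates}

The following definition collects the structural requirements of \cite{FFHZ}. We write $\one$ for a column of ones.

\begin{definition}
For $J,N\in\NN$, a network as above is a {\bf $(J,N)$-network} if its biases satisfy
\begin{equation}\label{bias}
b^{(j)}_{S+1}=\cdots=b^{(j)}_{d_j-S},\qquad j=1,\ldots,J,
\end{equation}
its last two widths are $\mathcal D_1=(2N+3)\mathcal D_2$ and $\mathcal D_2=\lfloor (d+JS)/d\rfloor$, and its connection matrices have the block diagonal form
\begin{equation}\label{matrices}
F^{(J+1)}=I_{\mathcal D_2}\otimes\one_{2N+3},\qquad F^{(J+2)}=I_{\mathcal D_2}\otimes\Theta_N^T
\end{equation}
for some $\Theta_N\in\RR^{2N+3}$.
\end{definition}

Free parameters are counted as in \cite{FFHZ}. A parameter shared by several entries is counted once. Prescribed zeros and ones are not counted, and neither are the fixed knots
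\begin{equation}\label{knots}
t_i=-1+\frac{i-2}{N},\qquad i=1,\ldots,2N+3.
\end{equation}
The result to be proved is \cite[Theorem 1]{FFHZ}. The Sobolev space in it is defined in Section \ref{sec:heat}.

\begin{thm}[Fang, Feng, Huang and Zhou]\label{thm:main}
Let $d\ge3$, $2\le S\le d$, $J\ge\frac{d-1}{S-1}$, $0<r\ne d-1$ and $\tau>0$, with $\tau<r-(d-1)$ if $r>d-1$. Put $M=\lfloor((S-1)J+1)/d\rfloor$ and
$$
N=\begin{cases}
\bigl\lfloor M^{\frac1{2(d-1+\tau)}}\bigr\rfloor^{d+1},&\text{if } r<d-1,\\[2mm]
\Bigl\lfloor\bigl\lfloor M^{\frac1{2r}}\bigr\rfloor^{2+r}\Bigr\rfloor,&\text{if } r>d-1.
\end{cases}
$$
For every $f\in W^r_\infty(\sph)$ there are a $(J,N)$-network with at most $(3S+5)J+4$ free parameters and a function $\hat f\in\mathfrak H$ such that
$$
\|f-\hat f\|_\infty\le C_{r,d,\tau,S}\,J^{-\min\left\{\frac{r}{2(d-1+\tau)},\,\frac12\right\}}\|f\|_{W^r_\infty}.
$$
\end{thm}

We obtain it by substituting this value of $N$ into a statement with no case distinction.

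\begin{thm}\label{thm:general}
Let $d\ge3$, $2\le S\le d$, $r>0$ and $\kappa=\max\{d+1,r+2\}$. Let $J,N\in\NN$ satisfy $Nd\le(S-1)J+1$. Then there are a single $(J,N)$-network with at most $(3S+5)J+4$ free parameters and a linear map $f\mapsto\hat f$ from $W^r_\infty(\sph)$ to its hypothesis space such that
$$
\|f-\hat f\|_\infty\le C_{r,d}\,N^{-r/\kappa}\|f\|_{W^r_\infty}.
$$
\end{thm}

\begin{remark}\label{rem:rate}
The largest admissible choice $N=M$ gives the rate $J^{-\min\{\frac r{d+1},\frac r{r+2}\}}$ for all $r>0$, including $r=d-1$. This is faster than the rate in Theorem \ref{thm:main}. The layer $h^{(J+1)}$ is then wider, but the bound on the number of free parameters is unchanged.
\end{remark}

\section{Fourier Analysis for Deep CNNs}

In this section we fix notation and state the two lemmas on which the argument rests. Both are proved in Section \ref{sec:proofs}.

\subsection{Sobolev spaces and the heat flow on spheres}\label{sec:heat}

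The norms $\|\cdot\|_p$ refer to the normalized surface measure on $\sph$. We use three textbook facts about the Laplace--Beltrami operator $\Delta_0$; see \cite[Chapter 1]{DaiXu} and \cite[Chapter III, \S3.1]{Stein}.
\begin{enumerate}
\item[(a)] In polar coordinates $x=\rho\xi$, with $\rho>0$ and $\xi\in\sph$, the Laplacian of $\RR^d$ is $\Delta=\partial_\rho^2+(d-1)\rho^{-1}\partial_\rho+\rho^{-2}\Delta_0$.
\item[(b)] $L_2(\sph)$ is the orthogonal sum of the spaces of spherical harmonics of degrees $k\ge0$. On the $k$-th space $\Delta_0$ acts as $-\lambda_k$, where $\lambda_k=k(k+d-2)$. We write $\proj_k$ for the projection onto this space. The finite sums of spherical harmonics are the polynomials on $\sph$.
\item[(c)] If $\|\proj_k u\|_2$ decays faster than every power of $k$, then $u\in C^\infty(\sph)$.
\end{enumerate}

As in \cite{FFHZ}, a function $f\in L_\infty(\sph)$ belongs to $W^r_\infty(\sph)$ if $G=(I-\Delta_0)^{r/2}f$ is bounded. This means that there is $G\in L_\infty(\sph)$ with
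\begin{equation}\label{sobolev}
\proj_k f=(1+\lambda_k)^{-r/2}\proj_k G,\qquad k\ge0.
\end{equation}
The norm is $\|f\|_{W^r_\infty}=\|G\|_\infty$.

The heat flow $H_tG=\sum_k e^{-t\lambda_k}\proj_kG$ obeys the maximum principle
\begin{equation}\label{max}
\|H_tG\|_\infty\le\|G\|_\infty,\qquad t\ge0.
\end{equation}
We recall the usual proof. If $G$ is a polynomial and $p$ is an even integer, then $v=H_tG$ satisfies $\partial_tv=\Delta_0v$, so $\frac{d}{dt}\int v^p=-p(p-1)\int v^{p-2}|\nabla v|^2\le0$. Thus $\|H_tG\|_p\le\|G\|_p$. This extends to all $G\in L_p(\sph)$ by density, and letting $p\to\infty$ gives \eqref{max}.

\subsection{Approximation by plane waves}

For $t\in\RR$ and real $L\ge1$ put
$$
\phi(t)=\cos t+\sin t,\qquad \Lambda_L=\{\nu\in\ZZ^d:\ |\nu|\le L/3\}.
$$
Each coordinate of $\nu\in\Lambda_L$ takes at most $2\lfloor L/3\rfloor+1\le L$ values, so $\#\Lambda_L\le L^d$.

\begin{lem}\label{lem:waves}
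Let $0<s<r$ and $L\ge1$. For $f\in W^r_\infty(\sph)$ there are real numbers $c_\nu$, depending linearly on $f$, such that $|c_\nu|\le C\|f\|_{W^r_\infty}$ and
$$
\Bigl\|f-\sum_{\nu\in\Lambda_L}c_\nu\,\phi(\nu\cdot x)\Bigr\|_\infty\le C L^{-s}\|f\|_{W^r_\infty},
$$
where $C$ depends only on $r$, $s$ and $d$.
\end{lem}

\subsection{Realizing ridge splines by deep CNNs}

By a {\bf spline} we mean a continuous function on $[-1,1]$ that is affine between consecutive knots \eqref{knots}. The next lemma is a condensed form of the network construction in \cite{Zhou1,FFHZ}.

\begin{lem}\label{lem:network}
Let $2\le S\le d$, and let $J,N,m\in\NN$ satisfy $md\le(S-1)J+1$. Let $g$ be a spline and let $y_1,\ldots,y_m$ lie in the closed unit ball of $\RR^d$. Then there is a $(J,N)$-network with at most $(3S+3)J+2N+4$ free parameters whose hypothesis space contains $\sum_{k=1}^m c_k\,g(y_k\cdot x)$, $x\in\sph$, for all real $c_1,\ldots,c_m$.
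\end{lem}

\section{Comparison with Related Work}

The proof in \cite{FFHZ} has three analytic stages. It quotes a Jackson type theorem for a filtered expansion in spherical harmonics. It writes that expansion as an integral against a Gegenbauer kernel and samples the integral, using a concentration inequality in Hilbert space and the Sobolev embedding inequality. It then estimates the kernel and its derivative, by the addition formula and Markov's inequality, in order to replace the kernel by a spline. Here Lemma \ref{lem:waves} takes the place of the first two stages, the quoted theorem included. The third stage reduces to the bound $|\phi''|\le\sqrt2$.

The closest later work is that of Feng, Huang and Zhou \cite{FHZ}, who treat approximation in $L_p$ and replace sampling by cubature formulae. Lei, Lei, Shi, Zeng and Zhou \cite{LLSZZ} extend this method to Sobolev norms. It needs only about $n^{d-1}$ directions to reach frequency $n$, against about $n^d$ here, and so it gives better rates in terms of the depth. However, it keeps the polynomial approximation theory and the kernel estimates on the sphere, and it adds an existence theorem for cubature rules. Yang and Zhou \cite{YangZhou} obtain the rate $J^{-\alpha/d}$ for CNNs and H\"older functions of order $\alpha<(d+3)/2$ on a ball. They use the Gegenbauer expansion of $\sigma$ and a sharp discretization theorem for infinitely wide shallow networks. None of these tools is needed below.

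The individual devices of our proof are classical. Embedding a Fourier series in a network with fixed inner weights goes back to Gallant and White \cite{GW}, and Mhaskar and Micchelli \cite{MM} derived rates for shallow networks through trigonometric approximation. Extension followed by a frequency cutoff is also the first step of Bi and Deng \cite{BiDeng}, who then discretize a Fourier integral by cubature. The function $\phi$ is Hartley's kernel \cite{Hartley}. Formula \eqref{gamma} below is the standard representation of a Bessel potential \cite[Chapter V, \S3]{Stein}, and splitting off the small times is a familiar step in approximation by semigroups \cite{BB}. In Lemma \ref{lem:network}, the factorization of filters and the use of biases to keep $\sigma$ in its linear range are due to Zhou \cite{Zhou1}. The arrangement of the vectors $y_k$ and of the last two layers follows \cite{Zhou2,FFHZ}. The contribution of this paper is the observation that these elementary devices suffice for Theorem \ref{thm:main}, within its prescribed widths and parameter count.

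\section{Proof of the Main Results}\label{sec:proofs}

We prove the two lemmas first and then combine them.

\subsection{Proving the lemma on plane waves}

\begin{proof}[Proof of Lemma \ref{lem:waves}]
Every step of the construction is linear in $f$, so we may assume $\|G\|_\infty=1$ in \eqref{sobolev}.

\emph{Smoothing.} The probability density $\gamma(t)=t^{r/2-1}e^{-t}/\Gamma(r/2)$ on $(0,\infty)$ satisfies $\int_0^\infty e^{-t\lambda}\gamma(t)\,dt=(1+\lambda)^{-r/2}$ for $\lambda\ge0$. Hence \eqref{sobolev} says that
\begin{equation}\label{gamma}
f=\int_0^\infty (H_tG)\,\gamma(t)\,dt\qquad\text{in } L_2(\sph).
\end{equation}
Put $\varepsilon=L^{-2s/r}\le1$ and $u=\int_\varepsilon^\infty (H_tG)\,\gamma(t)\,dt$. By \eqref{max},
\begin{equation}\label{smoothing}
\|f-u\|_\infty\le\int_0^\varepsilon\gamma(t)\,dt\le\frac{\varepsilon^{r/2}}{\Gamma(r/2+1)}=\frac{L^{-s}}{\Gamma(r/2+1)}.
\end{equation}
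Moreover $\|\proj_ku\|_2\le e^{-\varepsilon\lambda_k}\|\proj_kG\|_2$, so $u$ is smooth by (c). Since $\lambda^je^{-\varepsilon\lambda}\le j!\,\varepsilon^{-j}$ for $\lambda\ge0$, Parseval's identity gives
\begin{equation}\label{derivatives}
\|\Delta_0^ju\|_2\le j!\,\varepsilon^{-j},\qquad j=0,1,2,\ldots.
\end{equation}

\emph{Extension.} Fix a smooth function $\chi$ supported in $[1/2,2]$ with $\chi(1)=1$, and set $U(\rho\xi)=\chi(\rho)u(\xi)$. Then $U$ is smooth on $\RR^d$, equals $u$ on $\sph$, and is supported in the interior of the cube $Q=[-\pi,\pi]^d$. By (a) and induction on $q\ge0$,
$$
\Delta^qU(\rho\xi)=\sum_{j=0}^q\chi_{q,j}(\rho)\,\Delta_0^ju(\xi),
$$
where the $\chi_{q,j}$ are smooth, supported in $[1/2,2]$ and independent of $u$. So \eqref{derivatives} yields $\int_Q|\Delta^qU|\,dx\le C_{q,d}\,\varepsilon^{-q}$.

\emph{Truncation.} The functions $\phi(\nu\cdot x)$, $\nu\in\ZZ^d$, form an orthonormal basis of $L_2(Q,(2\pi)^{-d}dx)$. Indeed, $\phi(a)\phi(b)=\cos(a-b)+\sin(a+b)$ gives orthonormality, and their span contains every $\cos(\nu\cdot x)$ and $\sin(\nu\cdot x)$. Let $c_\nu$ be the coefficients of $U$ in this basis. Since $\Delta\phi(\nu\cdot x)=-|\nu|^2\phi(\nu\cdot x)$, integration by parts gives
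$$
|\nu|^{2q}|c_\nu|=(2\pi)^{-d}\Bigl|\int_Q\Delta^qU(x)\,\phi(\nu\cdot x)\,dx\Bigr|\le C_{q,d}\,\varepsilon^{-q}.
$$
The case $q=0$ is the asserted bound on $c_\nu$. Now fix an integer $q$ with $2q(1-s/r)\ge d+s$. Then $2q>d$, so the series $\sum_\nu c_\nu\phi(\nu\cdot x)$ converges uniformly on $Q$, necessarily to $U$. For $x\in\sph$ we get
\begin{align*}
\Bigl|u(x)-\sum_{\nu\in\Lambda_L}c_\nu\phi(\nu\cdot x)\Bigr|
&\le \sqrt2\,C_{q,d}\,\varepsilon^{-q}\sum_{|\nu|>L/3}|\nu|^{-2q}\\
&\le C\,L^{2qs/r}L^{d-2q}\le C\,L^{-s}.
\end{align*}
Together with \eqref{smoothing}, this proves the lemma.
\end{proof}

\subsection{Proving the lemma on ridge splines}

\begin{proof}[Proof of Lemma \ref{lem:network}]
Since $md\le d+JS$, we have $m\le\mathcal D_2$. Put $y_k=0$ and $c_k=0$ for $m<k\le\mathcal D_2$.

\emph{Filters.} Identify a vector or a filter $v$ with the polynomial $\sum_iv_iz^i$. Then $T^{(j)}$ is multiplication by $w^{(j)}(z)$. Let
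$$
W(z)=\sum_{k=1}^m\sum_{i=1}^d(y_k)_i\,z^{kd-i},\qquad \deg W\le md-1\le(S-1)J.
$$
Every real polynomial of degree at most $(S-1)J$ is a product of $J$ real polynomials of degree at most $S$. This is clear if its degree is at most $S$. Otherwise, being a product of real linear and quadratic factors, it has a real divisor of degree $S-1$ or $S$, and induction on $J$ applies to the quotient. So we can choose filters with $W=w^{(J)}\cdots w^{(1)}$. Put $v^{(j)}(x)=T^{(j)}\cdots T^{(1)}x$. The $kd$-th entry of $v^{(J)}(x)$ is the coefficient of $z^{kd}$ in $W(z)\sum_{i=1}^dx_iz^i$, which is $y_k\cdot x$.

\emph{Biases.} Take $B\ge\max|g|$ so large that all entries of all $v^{(j)}(x)$, $x\in\sph$, lie in $[-B,B]$. Set
$$
b^{(1)}=-B\one,\qquad b^{(j)}=B\,(T^{(j)}\one-\one),\quad j=2,\ldots,J.
$$
Each of the rows $S+1,\ldots,d_j-S$ of $T^{(j)}$ contains the whole filter, so \eqref{bias} holds. By induction, $h^{(j)}(x)=\sigma(v^{(j)}(x)+B\one)=v^{(j)}(x)+B\one$ on $\sph$. Hence the $k$-th entry of $\mathfrak D_d(h^{(J)}(x))$ is $y_k\cdot x+B$.

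\emph{Fully connected layers.} We can write
\begin{equation}\label{spline}
g(t)=\sum_{i=1}^{2N+1}\theta_i\,\sigma(t-t_i),\qquad t\in[-1,1],
\end{equation}
by taking $\theta_1=Ng(-1)$ and making $\theta_1+\cdots+\theta_i$ the slope of $g$ on $[t_i,t_{i+1}]$ for $i=2,\ldots,2N+1$. Let $\Theta_N=(\theta_1,\ldots,\theta_{2N+1},0,0)^T$, let every block of $b^{(J+1)}$ be $(B+t_i)_{i=1}^{2N+3}$, and let $b^{(J+2)}=-B\one$. By \eqref{matrices}, the $k$-th block of $h^{(J+1)}(x)$ is $(\sigma(y_k\cdot x-t_i))_{i=1}^{2N+3}$, and the $k$-th entry of $h^{(J+2)}(x)$ is $g(y_k\cdot x)+B$. With $A=B\sum_kc_k$ we obtain
$$
c\cdot h^{(J+2)}(x)-A=\sum_{k=1}^mc_k\,g(y_k\cdot x).
$$

The filters have $(S+1)J$ parameters, and their biases have at most $(2S+1)J$. The remaining parameters are $\theta_1,\ldots,\theta_{2N+1}$, the numbers $A$ and $B$, and the $\mathcal D_2\le J+1$ entries of $c$. The total is at most $(3S+3)J+2N+4$.
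\end{proof}

\subsection{Proving the main results}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put
$$
n=N^{1/\kappa}\ge1,\qquad L=n^{\frac{d+3}{d+2}},\qquad s=\frac{d+2}{d+3}\,r.
$$
Then $m=\#\Lambda_L\le L^d\le n^{d+1}\le N$. Let $g$ be the spline that interpolates $\phi(Lt)$ at the knots in $[-1,1]$. The error bound for linear interpolation with mesh size $1/N$ gives
$$
|\phi(Lt)-g(t)|\le\frac{L^2\max|\phi''|}{8N^2}\le\frac{L^2}{N^2},\qquad t\in[-1,1].
$$
Apply Lemma \ref{lem:network} to $g$ and the $m$ vectors $\nu/L$, $\nu\in\Lambda_L$. The resulting network does not depend on $f$. Since $Nd\le(S-1)J+1\le dJ$, we have $N\le J$, so the network has at most $(3S+5)J+4$ free parameters.

With the coefficients $c_\nu$ of Lemma \ref{lem:waves}, the function
$$
\hat f(x)=\sum_{\nu\in\Lambda_L}c_\nu\,g\Bigl(\frac{\nu\cdot x}{L}\Bigr)
$$
lies in $\mathfrak H$, is linear in $f$, and satisfies
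$$
\|f-\hat f\|_\infty\le C\Bigl(L^{-s}+\frac{L^{d+2}}{N^2}\Bigr)\|f\|_{W^r_\infty}
=C\bigl(n^{-r}+n^{d+3-2\kappa}\bigr)\|f\|_{W^r_\infty},
$$
where $C$ depends only on $r$ and $d$. As $2\kappa\ge(d+1)+(r+2)$, the last bracket is at most $2n^{-r}=2N^{-r/\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The condition on $J$ gives $M\ge1$. Put $\beta=\max\{r,d-1+\tau\}\ge2$. In both cases of the theorem,
$$
N=\bigl\lfloor\lfloor M^{1/(2\beta)}\rfloor^\kappa\bigr\rfloor
\qquad\text{and}\qquad
\min\Bigl\{\frac r{2(d-1+\tau)},\frac12\Bigr\}=\frac r{2\beta}.
$$
Since $\kappa\le\beta+2\le2\beta$, we have $1\le N\le M$, so Theorem \ref{thm:general} applies. The inequality $\lfloor t\rfloor\ge t/2$ for $t\ge1$ gives $N^{1/\kappa}\ge\frac14M^{1/(2\beta)}$ and $M\ge J/(2d)$. Therefore
$$
N^{-r/\kappa}\le4^r\sqrt{2d}\;J^{-r/(2\beta)}.
$$
This proves the theorem, with a constant that depends only on $r$ and $d$.
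\end{proof}

\section{Conclusion and Discussion}

We have derived the main theorem of \cite{FFHZ} from the maximum principle, integration by parts, linear interpolation and the factorization of real polynomials. The construction is deterministic, and only the output coefficients $c$ and $A$ depend on the approximated function. The second theorem of \cite{FFHZ}, on additive ridge functions, involves no spherical analysis. Its original proof amounts to applying \eqref{spline} to each block of $h^{(J+1)}$ separately, and we have nothing to add to it.

Passing to the cube costs one dimension, since it uses about $L^d$ frequencies where the sphere has only about $L^{d-1}$ independent harmonics of degree at most $L$. Theorem \ref{thm:main} leaves ample room for this loss, as Remark \ref{rem:rate} shows. It would be interesting to know whether an equally elementary argument can reach the exponent $r/(d-1)$.

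\end{document}
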